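# On the Existence of Multi-Domain Calibrated Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain calibration has been proposed as a trainable surrogate for out-of-domain generalization. Its theory assumes that the domain has no direct effect on the label, which guarantees that a calibrated classifier exists. We ask whether one exists when base rates differ across domains and the classifier is not told the domain. For affine families of Gaussian domains we find the exact threshold over all measurable, possibly randomized classifiers. It is attained by a linear classifier, which is the only calibrated classifier at the threshold. For arbitrary distributions we give necessary conditions in terms of multivariate Rényi divergences. On finite feature spaces these conditions determine, to first order, how many independent measurements calibration requires, for any number of domains and classes. For two Gaussian domains we compute the largest tolerable gap in base rates in both the weak-signal and the strong-signal limit. Linear classifiers are optimal in the first limit and can lose a factor of two in the second.

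## 1 Introduction

A risk score deployed in several hospitals should mean the same thing in each of them. Wald, Feder, Greenfeld and Shalit [1] formalize this as *multi-domain calibration*. They prove that it removes spurious features from linear-Gaussian models, and propose to pursue it by model selection, post-processing and regularization.

Their causal graph has no edge from the environment to the label, so the posterior given the non-spurious features is calibrated everywhere. In applications this edge is often present. In the chest X-ray study that illustrates their graph, pneumonia prevalence was about 34% in one hospital system and about 1% in two others [2]. A constant prediction is then miscalibrated, and so is the posterior given the symptoms. This raises a question that precedes the choice of an algorithm: *is any classifier calibrated on all the domains?*

The answer has a sharp threshold. Suppose that Gaussian symptoms separate the classes by $d$ standard deviations, and that a marker in the image reveals the hospital's prevalence log-odds up to Gaussian noise of standard deviation $s$. We show that a classifier calibrated in every hospital exists if and only if
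$$d\ge 2s .$$
Below this threshold, no amount of data, model capacity or randomization helps.

We prove three main results. Theorem 1 gives inequalities that any calibrated classifier imposes on the base rates, and shows that they are asymptotically sufficient. Theorem 2 solves the existence problem exactly for affine Gaussian families, which include the example above and the spurious mean shifts of [1]. Theorem 3 determines, for two Gaussian domains, how much nonlinearity can help. Proofs are in Appendix A.

## 2 Calibration and Shifting Base Rates

### 2.1 Problem Setting

Let $X$ be the features, $Y$ a label with finitely many values, and $E$ the environment. A *cell* is a pair $i=(y,e)$. It has a base rate $\pi_i=P[Y=y\mid E=e]>0$ and a feature distribution $P_i=P[X\mid Y=y,E=e]$. The $P_i$ have strictly positive densities $p_i$ with respect to a common measure. In this section there are finitely many environments.

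A *statistic* $W$ is a measurable function of $X$ and an independent random seed. It has no other access to $E$. Its distributions in the different cells are mutually absolutely continuous, and we denote their positive densities by $\bar p_i$. A *classifier* is a statistic whose values are probability vectors over the labels.

**Definition 1.** A classifier $f$ is *calibrated* on a set of environments if $P[Y=y\mid f,E=e]=f_y$ almost surely, for every $y$ and every $e$ in the set. The set is *feasible* if such a classifier exists.

The first lemma restates the correspondence between calibration and invariance from [1, Lemma 1].

**Lemma 1.** *The environments are feasible if and only if, for some statistic $W$, the matrix $(\pi_{ye}\,\bar p_{ye}(w))_{y,e}$ has rank one for almost every $w$. If $W$ takes finitely many values and the $P_i$ are atomless, the classifier can be chosen deterministic.*

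For a binary label we identify $f$ with $f_1$. Given two environments with prevalences $\eta_j=\pi_{1,e_j}$, we write
$$p=p_{1,e_1},\quad q=p_{0,e_2},\quad u=p_{0,e_1},\quad v=p_{1,e_2},\qquad \Delta=\operatorname{logit}\eta_1-\operatorname{logit}\eta_2 .$$
The rank-one condition becomes
$$\bar u\,\bar v=e^{\Delta}\,\bar p\,\bar q. \tag{1}$$
In particular, feasibility depends on the prevalences only through $\Delta$.

**Lemma 2.** *If $\Delta>0$, two environments are feasible if and only if some statistic satisfies $\bar u\bar v\ge e^\Delta\bar p\bar q$ almost everywhere.*

Thus calibration is possible exactly when the features can produce Simpson's paradox in its weak form. Environment $e_1$ has the higher prevalence overall, but not in any stratum of $W$.

### 2.2 The Conditions That Calibration Imposes

For a vector $c$ indexed by cells, let $\gamma(c)=\sum_i c_i$. When $\gamma(c)\ge0$, define
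$$\Lambda(c)=\log\Big\|\prod_i p_i^{c_i}\Big\|_{L^{1/\gamma(c)}},$$
using the $L^\infty$ norm if $\gamma(c)=0$. Call $c$ *peaked* if $\gamma(c)\geq 0$ and at most one entry is positive. For peaked or nonnegative vectors, $\Lambda$ is a multivariate Rényi divergence up to normalization [13, 14].

**Definition 2.** A *certificate* consists of a vector $\xi\ge0$ and finitely many peaked vectors $c^l$ such that the matrix $\kappa=\xi-\sum_l c^l$ has zero row and column sums. Its *cost* is $H=\sum_l\Lambda(c^l)-\Lambda(\xi)$, which lies in $[0,\infty]$. The *load* of the base rates is
$$\rho(\pi)=\inf\Big\{t>0:\ \sum_i\kappa_i\log\pi_i\le tH\ \text{ for every certificate}\Big\}.$$

Let $N(\pi)$ be the least $n\ge1$ for which the environments are feasible when each $P_i$ is replaced by $P_i^{\otimes n}$. This is the number of conditionally independent measurements that calibration requires.

**Theorem 1.**

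*(i) For all distributions, $N(\pi)\ge\rho(\pi)$. In particular, no calibrated classifier exists when $\rho(\pi)>1$.*

*(ii) Suppose the feature space is finite and the $P_i$ are pairwise distinct. For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$ and the $P_i$, such that for all base rates*
$$\rho(\pi)\ \le\ N(\pi)\ \le\ (1+\varepsilon)\rho(\pi)+n_0 .$$

The classifiers in part (ii) are exactly calibrated. To first order, certificates are therefore the only obstruction to calibration.

The following special case suffices for our Gaussian results. Write $D_r(p\|q)=\frac1{r-1}\log\int p^rq^{1-r}$, and let $\mathbf e_i$ be the coordinate vectors. For $\alpha\in[0,1)$ take
$$\xi=(1-\alpha)(\mathbf e_p+\mathbf e_q),\qquad c^1=\mathbf e_v-\alpha\mathbf e_p,\qquad c^2=\mathbf e_u-\alpha\mathbf e_q .$$
By Theorem 1(i), two feasible environments satisfy
$$\Delta\le(1-\alpha)D_{1/2}(p\|q)+\alpha\Big[D_{\frac1{1-\alpha}}(v\|p)+D_{\frac1{1-\alpha}}(u\|q)\Big]. \tag{2}$$
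The same holds with $u$ and $v$ exchanged.

## 3 Thresholds in a Linear-Gaussian Model

We consider two scenarios with a binary label. In both, the features have a common covariance, which we normalize to the identity. We write $\sigma$ for the logistic function.

**Scenario (a): a family of environments.** Environments are indexed by $\theta\in\mathbb R^\ell$, and
$$P[Y=1\mid\theta]=\sigma(b+\beta^\top\theta),\qquad X\mid Y=y,\theta\ \sim\ \mathcal N\big(A\theta+(y-\tfrac12)(\mu+B\theta),\,I\big). \tag{3}$$
The term $B\theta$ changes the correlation between features and label, as in [1]. The term $A\theta$ moves both classes together, as a hospital marker does. The vector $\beta$ supplies the edge from $E$ to $Y$. Let $\Pi$ be the orthogonal projection onto $\ker B^\top$, and set $\bar\mu=\Pi\mu$ and $\bar A=\Pi A$.

**Theorem 2.** *In model (3) the following are equivalent.*

1. *Some classifier is calibrated on all environments.*
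2. *Every pair of environments is feasible.*
3. *For every $\theta$,*
$$\big|2\beta^\top\theta-\bar\mu^\top\bar A\theta\big|\ \le\ \|\bar\mu\|\,\|\bar A\theta\|. \tag{4}$$
4. *A classifier $\sigma(b+\mathbf w^\top X+Z)$ is calibrated on all environments, where $B^\top\mathbf w=0$ and $Z$ is independent centered Gaussian noise, possibly zero.*

*When these hold, one can take $Z=0$ if $\ker A^\top\cap\ker B^\top\ne\{0\}$. If they hold and (4) is an equality at some $\theta$ with $\bar A\theta\ne0$, then the calibrated classifier is almost surely unique, and its logit is an affine function of $X$.*

The example in the introduction is a special case.

**Corollary 1.** *Let environments range over all prevalences $\eta\in(0,1)$ and all vectors $\mu_e$. Suppose that, given $Y=y$, the features are independent with*
$$X_{\rm ns}\sim\mathcal N((y-\tfrac12)\mu_{\rm ns},I),\qquad X_{\rm sp}\sim\mathcal N((y-\tfrac12)\mu_e,I),\qquad V\sim\mathcal N(\operatorname{logit}\eta,\ s^2).$$
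*Put $d=\|\mu_{\rm ns}\|$, and assume $d,s>0$.*

- *If $d\ge2s$, then $\sigma(V+a\,\mu_{\rm ns}^\top X_{\rm ns})$ is calibrated everywhere whenever $a(1-a)=s^2/d^2$.*
- *If $d=2s$, this classifier, with $a=1/2$, is the only one.*
- *If $d<2s$, two environments with $\mu_e=0$ and $\Delta=ds$ are already infeasible.*

The obstruction does not require extreme base rates. For $d=s=1$, prevalences $\sigma(-1)\approx27\%$ and $50\%$ are incompatible.

The form of the solution is also informative. One might expect to shrink the noisy marker $V$ and trust the exact log-likelihood ratio $\mu_{\rm ns}^\top X_{\rm ns}$. The calibrated classifier gives the marker full weight and discounts the symptoms. Moreover, no calibrated classifier can ignore $V$, because deleting it violates (4). Calibration thus forces the use of a feature that is independent of the label within every environment.

**Scenario (b): two environments.** In dimension at least two, and for $\mu,\delta\ne0$, let
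$$X\mid Y=y,e_1\sim\mathcal N(\delta+y\mu,I),\qquad X\mid Y=y,e_2\sim\mathcal N(y\mu,I).$$
Let $\Delta^*(\mu,\delta)$ be the supremum of the feasible gaps $\Delta$. By Lemma 2, every gap in $(0,\Delta^*)$ is feasible. With $R=\|\mu+\delta\|/2$ and $m=\min(\|\mu\|,\|\delta\|)$, define
$$\Delta_{\rm lin}=\tfrac12\big(\mu^\top\delta+\|\mu\|\|\delta\|\big),\qquad \Delta_\infty=R^2-(R-m)_+^2 .$$

**Theorem 3.** *The largest gap at which a linear statistic satisfies (1) is $\Delta_{\rm lin}$. Over all classifiers,*
$$\Delta_{\rm lin}\ \le\ \Delta^*(\mu,\delta)\ \le\ \Delta_\infty\ \le\ \|\mu\|\|\delta\| ,$$
*and*
$$\lim_{t\to0}\frac{\Delta^*(t\mu,t\delta)}{t^2}=\Delta_{\rm lin},\qquad \lim_{t\to\infty}\frac{\Delta^*(t\mu,t\delta)}{t^2}=\Delta_\infty .$$

When $\|\mu\|=\|\delta\|$ we have $\Delta_{\rm lin}=\Delta_\infty$, so the threshold is exact at every signal strength. When the marker is separate from the symptoms, so that $\mu\perp\delta$, the tolerable gap lies between $\frac12\|\mu\|\|\delta\|$ and $\|\mu\|\|\delta\|$. Both constants are sharp, the second as $\|\delta\|/\|\mu\|\to0$ in the strong-signal limit. Feasibility is governed by the *product* of the label signal and the domain signal.

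## 4 Related Work

Analyses of invariant prediction usually work in models where an invariant predictor exists by construction, and ask whether an algorithm finds it [1, 3, 4, 5]. Wang and Veitch [6] observe that under prior shift there is typically no such predictor. Our results locate the boundary between these situations.

In algorithmic fairness, unequal base rates make calibration within groups incompatible with balanced errors [7, 8]. We impose no balance condition, and require only that the classifier not observe the group. Okati et al. [9, Proposition 5.4] give an instance in which no merging of a score's bins is calibrated within groups.

The closest technical results come from cryptography. On finite alphabets, Lemma 1 says that feasibility is the vanishing of the intrinsic information $I(Y;E\downarrow X)$ of Maurer and Wolf [10], with the features in the role of the eavesdropper. Intrinsic information upper bounds the secret-key rate. Gohari, Günlü and Kramer [11, Corollary 1] prove that this rate is positive when $\Delta$ exceeds twice the Chernoff information between $p$ and $q$. For Gaussians with equal covariance their condition matches the case $\alpha=0$ of (2), so that case should be credited to them. They also characterize vanishing intrinsic information for erasure sources.

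Their condition can be far from sharp for our problem. As $\delta\to0$ in scenario (b), it excludes only gaps above roughly $\|\mu\|^2/4$, whereas Theorem 3 excludes all gaps above $\|\mu\|\|\delta\|$. More generally, positive intrinsic information does not imply a positive key rate [12], so key agreement cannot detect every infeasible instance.

The functionals $\Lambda$ and their monotonicity come from the large-sample comparison of experiments, developed by Mu et al. [13] and Farooq et al. [14]. Those works ask when powers of one experiment dominate powers of a given second experiment. Here the target may be any experiment satisfying the rank-one condition, and it need not be a power. Removing small errors by inverting a nearly diagonal matrix, as we do in Appendix A.2, is a device also used in [14, Lemma 12].

## 5 Calibration Error Below the Threshold

Wald et al. select models by their average expected calibration error (ECE) over the training environments. When the case $\alpha=0$ of (2) fails, the unbinned version of this criterion has an explicit floor. Write $\mathrm{ECE}_j(f)=\mathbb E\big[\,|\mathbb E[Y\mid f,e_j]-f|\ \big|\ e_j\big]$.

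**Proposition 1.** *For a binary label, two environments and any classifier,*
$$\frac{\mathrm{ECE}_1(f)+\mathrm{ECE}_2(f)}2\ \ge\ \frac14\Big(\sqrt{\eta_1(1-\eta_2)}\int\!\sqrt{pq}\ -\sqrt{\eta_2(1-\eta_1)}\Big)_+^2 .$$

For example, take scenario (b) with orthogonal unit vectors $\mu,\delta$ and prevalences 50% and 10%. Every classifier then has average ECE above $0.02$.

The results of Section 2 and Proposition 1 also apply with a trained model's score in place of $X$. They then limit every post-processing method, including the robust isotonic regression of [1].

## 6 Conclusion

Once base rates shift, the existence of a multi-domain calibrated classifier is a quantitative property of the features. We determined it exactly for affine Gaussian families, and to first order for repeated finite-valued measurements. Calibration can require reliance on markers of the domain, so its value out of domain depends on those markers continuing to track prevalence.

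Our results concern population distributions. They do not identify the most accurate classifier strictly above the threshold. The value of $\Delta^*$ at intermediate signal strength remains open when the bounds in Theorem 3 differ.

## A Proofs

### A.1 Feasibility and the Necessary Conditions

**Proof of Lemma 1.** If $f$ is calibrated, take $W=f$. Then $\pi_{ye}\bar p_{ye}(w)=w_y\,g_e(w)$, where $g_e$ is the density of $W$ in environment $e$. Conversely, rank one means that $P[Y=\cdot\mid W,E=e]$ does not depend on $e$. Outputting this vector gives a calibrated classifier by the tower property.

For the last claim we use the theorem of [15]. Given finitely many atomless probability measures $P_i$ and finitely many functions $h_j\ge0$ summing to one, there is a measurable partition $(S_j)$ with $P_i(S_j)=\int h_j\,dP_i$ for all $i,j$. Apply it to $h_j(x)=P[W=j\mid X=x]$. ∎

**Proof of Lemma 2.** Necessity is (1). For sufficiency, fix $w$ and consider the quadratic
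$$c\mapsto(\bar u+c)(\bar v+c)-e^\Delta(\bar p+c)(\bar q+c).$$
It is nonnegative at $0$ and tends to $-\infty$, so its largest root $c(w)$ is nonnegative. This root is measurable in $w$. It satisfies $e^{\Delta/2}c\le c+(\bar u+\bar v)/2$, so $C=\int c$ is finite.

With probability $1/(1+C)$ report $W$, and otherwise report an independent draw from the density $c/C$. The new statistic has densities $(\bar p_i+c)/(1+C)$, which satisfy (1). ∎

Let $\bar\Lambda$ denote $\Lambda$ computed from the densities of a statistic $W$. We need the standard data-processing inequalities
$$\bar\Lambda(c)\le\Lambda(c)\ \text{ for peaked }c,\qquad \bar\Lambda(\xi)\ge\Lambda(\xi)\ \text{ for }\xi\ge0. \tag{5}$$
To verify them, note that $\bar p_j/\bar p_i=\mathbb E_i[p_j/p_i\mid W]$, and that for $\gamma=\gamma(c)>0$,
$$e^{\Lambda(c)/\gamma}=\mathbb E_i\prod_{j\ne i}(p_j/p_i)^{c_j/\gamma}.$$
If $c$ is peaked with positive entry $i$, the exponents are nonpositive and the product is convex in the ratios. If $c\ge0$, the exponents are nonnegative with sum at most one, and the product is concave. Jensen's inequality gives (5) in both cases. For peaked $c$ with $\gamma=0$, it gives $\prod_j\bar p_j^{c_j}\le\mathbb E_i[\prod_jp_j^{c_j}\mid W]$, which bounds the $L^\infty$ norm. Taking $W$ constant in (5) shows that every certificate has $H\ge0$.

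**Proof of Theorem 1(i).** Let $W$ satisfy the rank-one condition. Since $\kappa$ has zero row and column sums, $\prod_i(\pi_i\bar p_i)^{\kappa_i}=1$. Equivalently,
$$\prod_i\pi_i^{\kappa_i}\cdot\prod_i\bar p_i^{\,\xi_i}=\prod_l\prod_i\bar p_i^{\,c^l_i}.$$
We have $\gamma(\xi)=\sum_l\gamma(c^l)$. The generalized Hölder inequality, valid for all exponents in $(0,\infty]$, therefore gives
$$\kappa\cdot\log\pi+\bar\Lambda(\xi)\le\sum_l\bar\Lambda(c^l).$$
By (5), $\kappa\cdot\log\pi\le H$. Passing to $n$ independent measurements multiplies $\Lambda$, and hence $H$, by $n$. Feasibility with $n$ measurements thus implies $\rho(\pi)\le n$. ∎

### A.2 Sufficiency of the Conditions

**Proof of Theorem 1(ii).** Assume $\rho(\pi)<\infty$, since otherwise there is nothing to prove. Let $\lambda=1/(1+\varepsilon)$, take an integer $n\ge\max(1,\rho(\pi)/\lambda)$, and put $\Theta=(\log\pi)/(\lambda n)$. Every certificate then satisfies $\kappa\cdot\Theta\le H$. It suffices to prove feasibility with $n$ measurements once $n$ exceeds a constant independent of $\pi$.

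For a distribution $Q$ on the feature space, let $K(Q)$ be the vector of Kullback–Leibler divergences $K_j(Q)=D(Q\|P_j)$. Each $K_j$ is continuous and convex, and each difference $K_l-K_j$ is linear in $Q$. The Gibbs variational formula reads
$$\min_Q\ c\cdot K(Q)=-\Lambda(c)\qquad\text{whenever }\gamma(c)\ge0. \tag{6}$$

We will complete each type class to a calibrated stratum by adding small fractions of other type classes. Steps 1 and 2 choose the exponents, and Step 3 makes the construction exact.

*Step 1: duality.* We claim that for every $Q$ there are a vector $x$ of the form $x_{ye}=\Theta_{ye}+a_y+b_e$ and distributions $Q_j$ such that, for all cells $j\ne l$,
$$x_j\le K_j(Q),\qquad K_j(Q_j)\le x_j,\qquad x_l-x_j\le K_l(Q_j)-K_j(Q_j). \tag{7}$$

These constraints are convex in $(x,(Q_j))$. Their maximal violation is continuous, and the first two families make its sublevel sets compact. If (7) has no solution, the maximal violation is therefore at least some $\epsilon_0>0$ everywhere.

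By [16], if finitely many convex functions on a convex set are never all negative, then some convex combination of them is nonnegative throughout the set. Hence there are nonnegative multipliers $\xi_j,\zeta_j,\omega_{jl}$ for the three families such that
$$\xi\cdot(x-K(Q))+\sum_jc^j\cdot(K(Q_j)-x)\ge\epsilon_0,\qquad c^j=\zeta_j\mathbf e_j+\sum_{l\ne j}\omega_{jl}(\mathbf e_j-\mathbf e_l),$$
for all $a$, $b$ and $(Q_j)$.

Each $c^j$ is peaked. The left side is bounded below in $a$ and $b$, so $\kappa=\xi-\sum_jc^j$ has zero row and column sums. We thus have a certificate, and $\kappa\cdot x=\kappa\cdot\Theta$. Minimizing over the $Q_j$ and applying (6) to the $c^j$ and to $\xi$ gives $\kappa\cdot\Theta\ge H+\epsilon_0$. This contradiction proves the claim.

*Step 2: creating slack.* Define
$$D_0=\min_Q\min_{j\ne l}\max\{K_j(Q),K_l(Q)\},\qquad \tau=(1-\lambda)D_0/6 .$$
These are positive, by compactness and because the $P_j$ are distinct. Note that $K_l(P_j)\ge D_0$ for $l\ne j$.

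Fix $Q$ and a solution of (7). For every $j$,
$$K_j(Q)-\lambda x_j\ge(1-\lambda)K_j(Q)\ge0. \tag{8}$$
Let $i=(y_0,e_0)$ minimize the left side, and let $g$ be the minimum. Put $z_{ye}=\mathbb 1[y\ne y_0]+\mathbb 1[e\ne e_0]$, so that $z_i=0$ and $z_j\in\{1,2\}$ for $j\neq i$. Define
$$x'=\begin{cases}\lambda x+g\mathbf 1-\tau z&\text{if }g\ge3\tau,\\ \lambda x+g\mathbf 1+\tau z&\text{if }g<3\tau,\end{cases}$$
and set $R_i=Q$ and $R_j=\lambda Q_j+(1-\lambda)P_j$ for $j\ne i$. We claim that
$$x'_i=K_i(R_i),\qquad x'_j\ge K_j(R_j)+\tau\quad(j\ne i), \tag{9}$$
$$K_l(R_j)-x'_l\ \ge\ K_j(R_j)-x'_j+\tau\quad(\text{all }l\ne j). \tag{10}$$

The equality in (9) is the definition of $g$. For the inequality, convexity gives $K_j(R_j)\le\lambda x_j$, while $x'_j\ge\lambda x_j+\tau$ in both cases.

For (10) with $j\ne i$, linearity and (7) give
$$K_l(R_j)-K_j(R_j)\ge\lambda(x_l-x_j)+6\tau\ge x'_l-x'_j+4\tau .$$

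For (10) with $j=i$, we need $K_l(Q)-x'_l\ge\tau$. If $g\ge3\tau$, this follows from the minimality of $g$. If $g<3\tau$, then (8) gives $K_i(Q)<D_0$, so $K_l(Q)\ge D_0$. Applying (8) again gives $K_l(Q)-x'_l\ge6\tau-g-2\tau\ge\tau$.

*Step 3: exact calibration.* Now let $Q$ be an $n$-type, that is, the empirical distribution of a sequence of length $n$. Let $T_Q$ be the set of sequences of that type. Put $T_i=T_Q$, and for $j\ne i$ let $T_j$ be the class of an $n$-type within $O(1/n)$ of $R_j$. The standard estimate for type classes gives
$$P_l^{\otimes n}(T_j)=e^{-n(K_l(R_j)+o(1))}.$$
Because the $K_l$ are uniformly continuous, this $o(1)$ and those below are uniform in $Q$ and $\pi$.

Consider the square matrix $M_{lj}=e^{nx'_l}P_l^{\otimes n}(T_j)$. By (10), $M_{lj}/M_{jj}\le e^{-n(\tau-o(1))}$ for $l\ne j$. For large $n$, the system $M\nu=\mathbf 1$ therefore has a positive solution with $\nu_j=(1+o(1))/M_{jj}$. By (9), $\nu_j/\nu_i\le e^{-n\tau/2}$ for $j\ne i$. Define
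$$h_Q=\mathbb 1_{T_Q}+\sum_{j\ne i}\frac{\nu_j}{\nu_i}\mathbb 1_{T_j},\qquad\text{so that}\qquad \int h_Q\,dP_l^{\otimes n}=e^{-nx'_l}/\nu_i .$$
By construction, $nx'_{ye}-\log\pi_{ye}$ is a function of $y$ plus a function of $e$. Hence the matrix $\big(\pi_{ye}\int h_Q\,dP_{ye}^{\otimes n}\big)_{y,e}$ has rank one.

It remains to combine the $h_Q$ into a partition of unity. In the basis of type-class indicators, their coefficient matrix is the identity plus a matrix with entries $O(e^{-n\tau/2})$. There are only polynomially many types. For large $n$, the equation $\sum_Q\chi_Qh_Q=1$ thus has a solution with every $\chi_Q=1+o(1)>0$. The statistic that equals $Q$ with probability $\chi_Qh_Q(X)$ satisfies the condition of Lemma 1. ∎

### A.3 Affine Gaussian Families

For Gaussians with identity covariance and means $o,o'$, we have $D_r=r\|o-o'\|^2/2$.

**Proof of Theorem 2.** The implications $4\Rightarrow1\Rightarrow2$ are immediate.

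*$2\Rightarrow3$.* Fix $\theta$ and $t\in\mathbb R$. Since $I-\Pi$ projects onto the range of $B$, we can choose $\psi$ with $B\psi=-(I-\Pi)(\mu+tA\theta)$. Consider the environments $e_1=\psi+t\theta/2$ and $e_2=\psi-t\theta/2$. Their gap is $\Delta=t\beta^\top\theta$, and the means of $p$ and $q$ differ by
$$tA\theta+\mu+B\psi=\bar\mu+t\bar A\theta .$$
Inequality (2) with $\alpha=0$ gives $4t\beta^\top\theta\le\|\bar\mu+t\bar A\theta\|^2$. That is,
$$t^2\|\bar A\theta\|^2-2t\big(2\beta^\top\theta-\bar\mu^\top\bar A\theta\big)+\|\bar\mu\|^2\ge0. \tag{11}$$
This holds for every real $t$, which is equivalent to (4).

*$3\Rightarrow4$.* By (4), the map $\bar A\theta\mapsto2\beta^\top\theta-\bar\mu^\top\bar A\theta$ is a well-defined linear functional on the range of $\bar A$, with norm at most $\|\bar\mu\|$. Let $z$ in that range represent it, and put $\mathbf w=(\bar\mu+z)/2$. Then
$$B^\top\mathbf w=0,\qquad A^\top\mathbf w=\beta,\qquad \mathbf w^\top\mu-\|\mathbf w\|^2=\tfrac14\big(\|\bar\mu\|^2-\|z\|^2\big)\ge0. \tag{12}$$
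If $\mathbf w=0$, then $\beta=0$ and the constant $\sigma(b)$ is calibrated. Otherwise let $\nu=\mathbf w^\top\mu>0$, and give $Z$ variance $\nu-\|\mathbf w\|^2$. Given $Y=y$ and $\theta$, the score $S=\mathbf w^\top X+Z$ has distribution $\mathcal N(\beta^\top\theta+(y-\frac12)\nu,\ \nu)$. Its log-likelihood ratio is $S-\beta^\top\theta$. Adding the prior log-odds gives posterior log-odds $b+S$ in every environment, as required.

If $\ker A^\top\cap\ker B^\top\neq\{0\}$, add a vector from this space to $z$ so that $\|z\|=\|\bar\mu\|$. Then (12) still holds, and $Z=0$.

*Uniqueness.* If (4) is an equality and $\bar A\theta\ne0$, then (11) is an equality for some $t$. The corresponding pair of environments has $\Delta=D_{1/2}(p\|q)$. For a calibrated classifier $W=f$, (5) and (1) give
$$1=e^{\Delta/2}\!\int\!\sqrt{pq}\ \le\ e^{\Delta/2}\!\int\!\sqrt{\bar p\bar q}\ =\int\!\sqrt{\bar u\bar v}\ \le\ 1 .$$
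Both inequalities are equalities. The first is Jensen's inequality for the strictly concave square root, so $(\bar p/\bar q)(W)=(p/q)(X)$ almost surely. The second forces $\bar u=\bar v$. Adding the calibration identities of the two environments,
$$2\operatorname{logit}f=\log\frac{\eta_1\bar p}{(1-\eta_1)\bar u}+\log\frac{\eta_2\bar v}{(1-\eta_2)\bar q}=\operatorname{logit}\eta_1+\operatorname{logit}\eta_2+\log\frac{p(X)}{q(X)} .$$
The right side is an affine function of $X$ determined by the model. ∎

**Proof of Corollary 1.** Use the features $(X_{\rm ns},X_{\rm sp},V/s)$ and the parameter $\theta=(\operatorname{logit}\eta,\mu_e)$. Then $\|\bar\mu\|=d$, $\bar\mu\perp\bar A\theta$, and $\|\bar A\theta\|=|\operatorname{logit}\eta|/s$. Condition (4) becomes $d\ge2s$, with equality when $d=2s$.

The vector $\mathbf w=(a\mu_{\rm ns},0,s)$ satisfies $B^\top\mathbf w=0$, $A^\top\mathbf w=\beta$ and $\mathbf w^\top\mu-\|\mathbf w\|^2=a(1-a)d^2-s^2=0$. It gives a calibrated classifier by the computation following (12), and Theorem 2 gives uniqueness at $d=2s$.

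Finally, the pair with $\mu_e=0$ and $\Delta=ds$ has $D_{1/2}(p\|q)=d^2/2$. This is less than $\Delta$ when $d<2s$, contradicting (2). ∎

### A.4 Two Gaussian Environments

**Proof of Theorem 3.** The means of $p,q,u,v$ are $\mu+\delta$, $0$, $\delta$ and $\mu$.

*Linear statistics.* For $W=\mathbf w^\top X$ with $\|\mathbf w\|=1$, direct computation gives
$$\log\frac{\bar u\bar v}{\bar p\bar q}=(\mathbf w^\top\mu)(\mathbf w^\top\delta).$$
The maximum over $\mathbf w$ is the top eigenvalue of $(\mu\delta^\top+\delta\mu^\top)/2$, which is $\Delta_{\rm lin}$. By Lemma 1, $\Delta^*\ge\Delta_{\rm lin}$.

*Upper bound.* Inequality (2), with $u$ and $v$ exchanged if necessary, reads
$$\Delta\le(1-\alpha)R^2+\frac{\alpha}{1-\alpha}m^2 .$$
Take $\alpha=0$ if $R\le m$, and $1-\alpha=m/R$ otherwise. This gives $\Delta^*\le\Delta_\infty$. In the first case $\Delta_\infty\le m^2\le\|\mu\|\|\delta\|$. In the second, $\Delta_\infty=m(2R-m)\le\|\mu\|\|\delta\|$ by the triangle inequality.

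*Weak signal.* Take all moments under $q$. Let $F=u/q$ and $G=v/q$, and let $\bar F,\bar G$ be their conditional expectations given a statistic satisfying (1). Dividing (1) by $\bar q$ and integrating gives $\operatorname{Cov}(\bar F,\bar G)=e^\Delta-1$. For every $a>0$,
$$4\operatorname{Cov}(\bar F,\bar G)\le\operatorname{Var}(a\bar F+\bar G/a)\le\operatorname{Var}(aF+G/a).$$
Optimizing over $a$ and evaluating the Gaussian moments yields
$$e^\Delta-1\le\tfrac12\Big(e^{\mu^\top\delta}-1+\sqrt{(e^{\|\mu\|^2}-1)(e^{\|\delta\|^2}-1)}\Big).$$
For $(t\mu,t\delta)$ the right side is $t^2\Delta_{\rm lin}+O(t^4)$. Since $\Delta\le e^\Delta-1$, the first limit follows.

*Strong signal.* If $R=0$, then $\Delta_\infty=0$ and there is nothing to prove. Otherwise fix an integer $J\ge2$. For $j=0,\dots,J-1$, set $r_j=2Rj/J$ and $r'_j=2R(J-1-j)/J$, and define
$$C_j=\{x:\ \|x-\mu-\delta\|\ge r_j,\ \ \|x\|\ge r'_j\}.$$
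These sets cover the space. Given $x$, take the largest $j$ with $r_j\le\|x-\mu-\delta\|$. Either $j=J-1$ and $r'_j=0$, or $\|x\|>2R-r_{j+1}=r'_j$.

The two balls removed from $C_j$ have disjoint closures. Hence $C_j$ is the closure of its interior, and for every point $o$,
$$\operatorname{dist}(o,C_j)^2=(r_j-\|o-\mu-\delta\|)_+^2+(r'_j-\|o\|)_+^2 .$$
By the Gaussian tail estimate, $\mathcal N(to,I)$ gives $tC_j$ probability $\exp(-\frac{t^2}2\operatorname{dist}(o,C_j)^2+o(t^2))$.

In the model $(t\mu,t\delta)$, let $W$ be uniform on $\{j:X\in tC_j\}$. In each cell, the probability that $W=j$ is within a factor $J$ of the probability of $tC_j$. Therefore
$$\log\frac{\bar u\bar v}{\bar p\bar q}(j)=\frac{t^2}2\big(\phi(r_j)+\phi(r'_j)\big)+o(t^2),\qquad \phi(r)=r^2-(r-\|\mu\|)_+^2-(r-\|\delta\|)_+^2 .$$

We have $\phi'(r)=2\min\{r,\ m,\ \|\mu\|+\|\delta\|-r\}$. Since $2R\le\|\mu\|+\|\delta\|$, for $0\le h\le R$,
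$$\phi'(R+h)\ge2\min\{R-h,m\}\ge\phi'(R-h).$$
Integrating gives $\phi(R+h)+\phi(R-h)\ge2\phi(R)$. Also $\phi(R)=\Delta_\infty$, because $R\le\max(\|\mu\|,\|\delta\|)$.

As $r_j+r'_j=2R-2R/J$ and $\phi$ is Lipschitz on $[0,2R]$, we get $\phi(r_j)+\phi(r'_j)\ge2\Delta_\infty-O(1/J)$ for every $j$. Lemma 2 now gives
$$\liminf_{t\to\infty}\Delta^*(t\mu,t\delta)/t^2\ge\Delta_\infty-O(1/J).$$
Letting $J\to\infty$ and using the upper bound proves the second limit. ∎

### A.5 The Floor on Calibration Error

**Proof of Proposition 1.** Let $W=f$. In environment $e_j$, let $g_j$ be its density and $a_j(w)=P[Y=1\mid W=w,e_j]$. Denote the expression in parentheses in the proposition by $\Gamma$. Since $\int\sqrt{pq}\le\int\sqrt{\bar p\bar q}$ and $\int\sqrt{\bar u\bar v}\le1$,
$$\Gamma\le\int\sqrt{g_1g_2}\Big(\sqrt{a_1(1-a_2)}-\sqrt{a_2(1-a_1)}\Big)\le\int\sqrt{g_1g_2\,|a_1-a_2|}.$$
The second step uses $\sqrt x-\sqrt y\le\sqrt{|x-y|}$. Next, $\sqrt{|a_1-a_2|}\le\sqrt{|a_1-w|}+\sqrt{|a_2-w|}$. Applying Cauchy–Schwarz to each term gives
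$$\Gamma\le\sqrt{\mathrm{ECE}_1}+\sqrt{\mathrm{ECE}_2}\le2\sqrt{(\mathrm{ECE}_1+\mathrm{ECE}_2)/2},$$
which is the claim. ∎
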